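# The Cost of Imposing Convexity Locally in Nonparametric Regression, with an Application to Arbitrage-Free Option Price Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shape restrictions can be imposed on a kernel estimator one location at a time, but economic theory restricts the whole curve. This paper determines the cost of obtaining a convex fit from any nonrandomized rule whose value at $x$ uses only the observations within distance $r$ of $x$. We assume a uniform design in dimension $d$, Gaussian errors, and a convex regression function of Hölder smoothness $\beta\ge2$. For the uniform error on an interior cube, we find the minimax rate for every $r$. When $r$ equals the usual optimal bandwidth $h$, the function can be estimated only at the usual rate for its second derivative. If $d=1$ or $\beta=2$, the unrestricted rate is attainable if and only if $r$ is at least of order $h^{1/5}$. The other cases require a still wider window. For $d=1$ we also find the exact minimax constant whenever the cost of locality dominates and tends to zero. The univariate rate continues to hold under the no-arbitrage bounds on the level, slope and curvature of a call price function.

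**Key Words:** Convex Regression, Local Estimators, Minimax Lower Bounds, Exact Constants, No-Arbitrage Restrictions.

**JEL Classification Numbers:** C13, C14, C58.

## 1 Introduction

Economic theory often determines the shape of a regression function without determining its formula. A call price, for example, must be convex in the strike, since otherwise some butterfly spread has a negative price. Kernel and local polynomial estimators do not automatically respect such restrictions.

Most remedies use the entire sample at once. Aït-Sahalia and Duarte (2003) and Yatchew and Härdle (2006) solve constrained least squares problems. Hall and Huang (2001) and Du, Parmeter, and Racine (2013) choose one set of weights for all observations. Birke and Dette (2007) rearrange an estimated derivative. Aguilera, Forzani, and Morin (2010) and Chen et al. (2021) take the convex envelope of a pilot estimator. The envelope does not increase the uniform error, so a global procedure can impose convexity at no cost in that loss.

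Ma (2011) proposes a local alternative. At each location, empirical likelihood weights adjust a local quadratic fit until its level, slope and curvature satisfy given bounds. Each adjustment is a small problem involving only nearby data. However, the estimated curvature is not the second derivative of the estimated level, so the fitted levels need not form a convex curve. This leaves open whether any local rule can deliver a convex curve without losing accuracy.

In this paper we answer that question for a uniform design with Gaussian errors, smoothness $\beta\ge2$, and uniform loss on an interior cube. Call an estimator $r$-local if its value at $x$ is a function of the observations within distance $r$ of $x$. With one regressor, the smallest worst-case error of an $r$-local estimator that is convex with a prescribed probability has order

$$\min\left\{1,\ \left(\frac{\log n}{n}\right)^{\beta/(2\beta+1)}+\left(\frac{\log n}{nr^5}\right)^{1/2}\right\}.$$

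For $\beta=2$, the usual bandwidth $(\log n/n)^{1/5}$ does not even permit consistency. The usual rate requires a radius of order at least $(\log n/n)^{1/25}$.

We go beyond this formula in three respects. First, we obtain the rate in every dimension, where several new regimes appear. Second, the lower bound also applies to estimators that are only approximately convex. Third, with one regressor we obtain the exact constant when the last term dominates and tends to zero. On $[-a,a]$, with error variance $\sigma^2$, the minimax error is then

$$(1+o(1))\,\frac{a^2\sigma}{4}\left(\frac{45\log(1/r)}{nr^5}\right)^{1/2}.$$

To our knowledge, this minimax problem has not been studied before. The closest formulation is local property reconstruction in computer science (Ailon et al., 2008; Saks and Seshadhri, 2010; Chazelle and Seshadhri, 2011). That literature limits the number of queries to a fixed input, whereas we limit the distance from which noisy observations may be used. Our upper bound builds on the convex envelope and on the upper confidence bounds of Dümbgen (2003). Our lower bound adapts the sliding paraboloid form of the Alexandrov–Bakelman–Pucci argument (see Savin, 2007) to the medians of an arbitrary estimator.

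Section 2 defines local estimators and constructs one. Section 3 gives the minimax results, Section 4 applies them to option prices, and Section 5 concludes. All proofs are in the Appendix.

## 2 Local Estimation under a Global Convexity Constraint

We observe a random sample from $Y_i=m(X_i)+\sigma u_i$, $i=1,\dots,n$, with $X_i\in\Omega=[-1/2,1/2]^d$. The function $m$ is to be estimated on $Q=[-a,a]^d$, where $0<a<1/2$. We write $\|\cdot\|$ for the supremum norm on $Q$ and $|\cdot|$ for the Euclidean norm.

### 2.1 Local Estimators

For $0<r\le1$, the window at $x$ is $W(x)=\{y\in\Omega:\max_k|y_k-x_k|\le r\}$. An estimator $\widehat m$ is ***$r$-local*** if, for every $x\in Q$, the real number $\widehat m(x)$ is a measurable function of the set

$$\{(X_i,Y_i):X_i\in W(x)\}.$$

This function may be nonlinear or discontinuous. It may depend arbitrarily on $x$, $n$, $r$ and the constants of the model. When $r=1$, every window contains the whole sample.

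A local polynomial estimator with a kernel supported on $[-1,1]^d$ and a nonrandom bandwidth $r$ is $r$-local. So is the estimator of Ma (2011), because its estimating functions vanish outside the window. Tuning parameters selected within the window are allowed. Parameters selected from the whole sample, and auxiliary randomization, are not covered.

### 2.2 A Locally Computed Convex Envelope

Let $u$ and $v$ be continuous pilot estimates on $Q$, let $\rho>0$, and let $\mathcal A$ be a family of affine functions. Write $\operatorname{av}_I$ for the average over a line segment $I$. We say that $\ell\in\mathcal A$ *passes at $x$* if

- $\ell(y)\le u(y)$ for every $y\in Q$ with $|y-x|\le2\rho$, and
- $\operatorname{av}_I\ell\le\operatorname{av}_Iv$ for every segment $I\subset Q$ of length $\rho$ that lies entirely within distance $2\rho$ of $x$.

Define

$$\widehat m(x)=\sup\{\ell(x):\ell\in\mathcal A\text{ passes at }x\}.\tag{1}$$

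Different locations solve different problems. The following lemma gives a condition under which their solutions fit together.

**Lemma 1** *Let $G$ be continuously differentiable on $Q$, with $G-\lambda|x|^2/2$ convex for some $\lambda>0$. Suppose that $\mathcal A$ contains the tangent planes of $G$, that $G\le u$, and that*

$$0\le\operatorname{av}_I(v-G)<\lambda\rho^2/12$$

*for every segment $I\subset Q$ of length $\rho$. Then $G\le\widehat m\le u$, and $\widehat m$ is the supremum of the members of $\mathcal A$ that pass at every point of $Q$. In particular, $\widehat m$ is convex.*

**Remark 1** We apply the lemma after adding $\lambda|x|^2/2$ to the pilots. The added curvature only has to exceed a multiple of $\rho^{-2}$ times their error averaged along segments. This average can be much smaller than their pointwise error, which is why (1) attains the optimal rate.

## 3 Asymptotic Analysis of Local Convex Estimators

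The following assumptions are maintained throughout.

**Assumption 1** *The $X_i$ are uniform on $\Omega$, the $u_i$ are standard normal, and all these variables are independent. The constant $\sigma>0$ is fixed.*

**Assumption 2** *For fixed $\beta\ge2$ and $L>0$, the function $m$ belongs to the class $\mathcal F$ of convex functions on $\Omega$ with $\|m\|_\beta\le L$.*

Here $m$ has continuous partial derivatives up to order $\lfloor\beta\rfloor$. The norm $\|m\|_\beta$ is the largest of the supremum norms of $m$ and these derivatives and, for noninteger $\beta$, the Hölder constants of exponent $\beta-\lfloor\beta\rfloor$ of the highest derivatives.

Fix $\alpha\in(0,1)$. The minimax error $\varepsilon_n(r)$ is the infimum of all $\varepsilon>0$ for which some $r$-local estimator satisfies

$$\inf_{m\in\mathcal F}P_m\left(\widehat m\text{ is convex on }Q\text{ and }\|\widehat m-m\|\le\varepsilon\right)\ge1-\alpha.\tag{2}$$

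Put $\zeta=\log n/n$ and $h=\zeta^{1/(2\beta+d)}$, so that $h^\beta$ is the classical uniform rate (Stone, 1982). Define

$$\Lambda_0=\left(\frac{\zeta}{r^{d+4}}\right)^{1/2},\qquad\Lambda_1=\left(\frac{\zeta}{r^5}\right)^{2/(d+3)},\qquad\Lambda_2=\frac1{r^2}\left(\frac\zeta r\right)^{\beta/(2\beta+d-1)},$$

$$\Lambda=\max\{\Lambda_0,\min(\Lambda_1,\Lambda_2)\},\qquad\overline\Lambda=\min(1,\Lambda).\tag{3}$$

For $d=1$, all three terms equal $(\zeta/r^5)^{1/2}$. Constants below may depend on $d,\beta,L,\sigma,a,\alpha$, but not on $n$, $r$ or the estimator.

**Theorem 1** *Under Assumptions 1 and 2, for every $c_0>0$ there is $c>0$ such that the following holds for all large $n$. If $r\le n^{-c_0}$ and $\widehat m$ is $r$-local, then for some $m\in\mathcal F$,*

$$P_m\left(\|\widehat m-m\|\le c\overline\Lambda\ \text{ and }\ \|\widehat m-g\|\le c\overline\Lambda r^2\text{ for some convex }g\right)\le\exp(-n^c).$$

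*If $d=1$, the function $m$ can be taken to be constant.*

**Remark 2** To see the mechanism when $d=1$, raise a constant regression function in steps too small for one window to detect reliably. The window must sometimes behave as though a step had occurred while its neighbors behave as though it had not. Convexity then bounds the new median at most locations by the average of the old neighboring medians. The medians are therefore approximately a subsolution of a discrete heat equation, with the level of the regression function acting as time. They can keep up with that level only by carrying positive curvature.

**Theorem 2** *Under Assumptions 1 and 2, there are $c,C>0$ such that, for all large $n$ and all $r\in(0,1]$,*

$$c\min\{1,h^\beta+\Lambda\}\le\varepsilon_n(r)\le C\min\{1,h^\beta+\Lambda\}.$$

**Corollary 1** *Under Assumptions 1 and 2, $\varepsilon_n(r_n)=O(h^\beta)$ if and only if $h^{e_*}=O(r_n)$, where*

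$$e_*=\max\left\{\frac15-\frac{(\beta-2)(d-1)}{10},\ \frac{\beta}{5\beta+2d-2}\right\}.$$

*In particular, $e_*=1/5$ if $d=1$ or $\beta=2$, and $e_*<1/5$ otherwise.*

**Remark 3** At $r=h$ we have $\Lambda=h^{\beta-2}$, the usual rate for second derivatives. We also have $\Lambda r^2=h^\beta$, and an unconstrained kernel estimator is already within $O_p(h^\beta)$ of a convex function. Thus, at this bandwidth, a local method with error $o_p(h^{\beta-2})$ uniformly over $\mathcal F$ cannot even improve the order of the worst-case distance from convexity.

For $d=1$, define the critical curvature

$$\kappa_n=\sigma\left(\frac{45\log(1/r)}{nr^5}\right)^{1/2}.$$

**Theorem 3** *Suppose that Assumptions 1 and 2 hold with $d=1$. If $nr^5/\log n\to\infty$ and $r=o(h^{1/5})$, then*

$$\varepsilon_n(r)=(1+o(1))\,\frac{a^2}4\,\kappa_n.$$

*The lower bound holds even if $m$ is known to be a convex polynomial of degree at most two.*

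**Remark 4** The constant does not depend on $\alpha$, $\beta$ or $L$. If also $nr^9=o(\log n)$, it is attained by a simple estimator: smooth binned responses with the biweight kernel, then add $\lambda(x^2/2-a^2/4)$ with $\lambda$ slightly above $\kappa_n$. The biweight kernel is known to minimize the variance of the second derivative among kernel smoothers with a given support (Müller, 1984). Theorem 3 shows that no nonlinear local rule does better in the present problem.

**Remark 5** These are worst-case results, driven by functions that are nearly affine along a segment. If the Hessian of $m$ is bounded below by a positive definite matrix, any smoother with a uniformly consistent Hessian is convex with probability tending to one.

## 4 Application: Option Price Estimation under No-Arbitrage Restrictions

### 4.1 The Restrictions

Consider European calls of one maturity, with strikes $X$ in a compact subinterval of $(0,\infty)$. Let $R>0$ be the discount factor and $S>0$ the spot price adjusted for dividends. Absence of arbitrage requires that the price $C$ satisfy

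$$\max(0,S-RX)\le C(X)\le S,\qquad-R\le C'(X)\le0,\qquad C\text{ convex}.\tag{4}$$

The slope bounds refer to difference quotients when $C$ is not differentiable. For smooth $C$, the function $C''/R$ is the state-price density (Breeden and Litzenberger, 1978).

Map the strike interval affinely onto $\Omega$, with $d=1$. Let $\mathcal F_0$ consist of the members of $\mathcal F$ that satisfy (4) on $\Omega$. Define $\varepsilon_n^0(r)$ as in (2), with $\mathcal F_0$ in place of $\mathcal F$ and with $\widehat m$ required to satisfy all of (4) on $Q$. Constants may now also depend on $R$, $S$ and the strike interval.

### 4.2 The Accuracy of Local Pricing Rules

**Theorem 4** *Suppose that Assumptions 1 and 2 hold with $d=1$ and $L\ge S$. For all large $n$, uniformly in $r\in(0,1]$,*

$$\varepsilon^0_n(r)\asymp\min\left\{1,\ \left(\frac{\log n}n\right)^{\beta/(2\beta+1)}+\left(\frac{\log n}{nr^5}\right)^{1/2}\right\}.$$

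*Theorem 1 holds with an affine $m\in\mathcal F_0$. Under the conditions of Theorem 3, $\varepsilon_n^0(r)\ge(1-o(1))a^2\kappa_n/4$.*

Ma (2011) assumes three derivatives and a bandwidth $r$ with $nr^5\to\infty$ and $nr^7\to0$. For every local rule with such a bandwidth, Theorem 4 supplies a price function satisfying (4) at which, with probability tending to one, at least one of the following occurs:

- the largest pricing error exceeds $c\overline\Lambda$, which is of larger order than the usual standard error $(nr)^{-1/2}$;
- some butterfly spread, short one call at its middle strike, has a fitted price below $-c\overline\Lambda r^2$.

The second statement uses the fact that a bounded curve whose butterfly prices are all at least $-\theta$ is within $\theta$ of its convex envelope.

This conclusion does not conflict with pointwise asymptotic equivalence to the unconstrained estimator. It shows that pointwise constraints cannot be strengthened to an arbitrage-free curve at the same worst-case accuracy. For $\beta=3$, the unrestricted rate requires a radius of order at least $(\log n/n)^{1/35}$. The difficult cases have a nearly vanishing state-price density over a range of strikes, as happens deep in and out of the money.

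## 5 Conclusions

For Gaussian regression with a uniform design and smoothness at least two, we have found the minimax uniform rate of convex $r$-local estimators on an interior cube, for every radius and dimension. With one regressor we have also found the exact constant when locality dominates and consistency is possible. Convexity at the classical rate requires information from far beyond the smoothing bandwidth.

We have not treated boundary regions, integrated losses, or procedures in which windows share a few global statistics. The exact constants for $d\ge2$ and under all the restrictions in (4) also remain open.

## Appendix A: Proofs

The lower bounds use only finitely many values of $\widehat m$, so they hold for outer probabilities. The upper bounds hold on measurable events. We use Bernstein's inequality, Fano's inequality, Gaussian concentration and Dudley's entropy bound in their standard forms (Boucheron, Lugosi, and Massart, 2013).

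### Proof of Lemma 1

The tangent planes of $G$ lie below $G$, so they pass everywhere. Hence $G\le\widehat m\le u$, and the supremum in (1) can be restricted to functions with $\ell(x)\ge G(x)$.

Let such an $\ell$ pass at $x$. We claim that $\ell(y)<G(y)$ whenever $y\in Q$ and $|y-x|\ge\rho$. Otherwise the concave function $\ell-G$ is nonnegative on the segment $I$ of length $\rho$ running from $x$ towards $y$. By strong concavity, it is at least $\lambda s(\rho-s)/2$ at distance $s$ along $I$. Therefore

$$\operatorname{av}_I(\ell-G)\ge\lambda\rho^2/12>\operatorname{av}_I(v-G),$$

which contradicts the assumption that $\ell$ passes at $x$.

Every point or segment not examined at $x$ lies entirely at distance at least $\rho$ from $x$. There $\ell<G$, so the corresponding inequality holds. Thus $\ell$ passes everywhere. ■

### Auxiliary Lemmas for the Lower Bounds

Replace the sample size by a Poisson variable with mean $n$, and set $\widehat m(x)=0$ if $W(x)$ contains more than $n$ observations. Write $\mathbb P_m$ for the resulting law, which is defined for nonconvex $m$ as well. Observations in disjoint sets are now independent. Conditioning on the sample size being $n$ gives $\mathbb P_m(V)\ge P_m(V)/(3\sqrt n)$ for any event $V$ concerning $\widehat m$.

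Fix $\varepsilon>0$, $\theta\ge0$ and an integer $b\ge1$. We say that $\widehat m$ *works at $m$* if

$$\mathbb P_m\left(\|\widehat m-m\|\le\varepsilon\ \text{ and }\ \|\widehat m-g\|\le\theta\text{ for some convex }g\right)\ge e^{-b}.\tag{5}$$

If independent events are each incompatible with the event in (5), their probabilities $p_j$ satisfy $\prod_j(1-p_j)\ge e^{-b}$. Consequently

$$\sum\nolimits_jp_j\le b.\tag{6}$$

Let $s_j$, $|j|\le N_0$, be equally spaced points on a line in $Q$, with disjoint windows. Let $\mu_m(j)$ be the smallest median of $\widehat m(s_j)$ under $\mathbb P_m$. Put $N=N_0-26b$, which will always be large.

**Lemma A1** *Let $V$ depend only on the observations in a set $W$. Suppose that $|m-m'|\le\sigma$ on $W$ and $n\int_W(m-m')^2\le\sigma^2D^2$. If $\mathbb P_{m'}(V)\ge p>0$, then*

$$\mathbb P_m(V)\ge\frac p2\exp\left(-\frac{D^2}2-\frac{2D}{\sqrt p}\right).$$

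**Proof.** Put $f=(m'-m)/\sigma$. Under $\mathbb P_{m'}$, the log likelihood ratio on $W$ is $\sum_{X_i\in W}\{f(X_i)^2/2+f(X_i)u_i\}$. Its mean is at most $D^2/2$, and its variance is $n\int_W(f^4/4+f^2)\le2D^2$. By Chebyshev's inequality, it exceeds $D^2/2+2D/\sqrt p$ with probability at most $p/2$. Change the measure on the remaining part of $V$. ■

The proofs rest on the inequality

$$\mu_{m'}(j)\le\tfrac12\{\mu_m(j-1)+\mu_m(j+1)\}+2\theta,\qquad|j|<N_0.\tag{7}$$

**Lemma A2** *Suppose that for each $i\in\{0,1,2\}$ there is a function $m^{(i)}$ at which $\widehat m$ works, with the following properties for all $j\equiv i\pmod 3$, $|j|<N_0$:*

- *$m^{(i)}=m$ on $W(s_{j-1})\cup W(s_{j+1})$;*
- *the pair $(m^{(i)},m')$ satisfies the two bounds in Lemma A1 on $W(s_j)$.*

*Then (7) fails for at most $48b\exp(D^2/2+3D)$ indices.*

**Proof.** If (7) fails at $j\equiv i$, consider the event

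$$\widehat m(s_j)\ge\mu_{m'}(j),\qquad\widehat m(s_{j-1})\le\mu_m(j-1),\qquad\widehat m(s_{j+1})\le\mu_m(j+1).$$

On this event $\widehat m$ is not within $\theta$ of a convex function. By independence and Lemma A1, its probability under $m^{(i)}$ is at least $\exp(-D^2/2-3D)/16$. These events are independent within each residue class. Apply (6) to the three classes. ■

**Lemma A3** *Suppose that $\widehat m$ works at $m$ and that $m(s_j)$ is affine in $j$. There is a convex sequence $M_m(j)$, $|j|\le N$, such that $|M_m(j)-m(s_0)|\le\varepsilon$ for all $j$, and*

$$0\le\mu_m(j)-m(s_j)+m(s_0)-M_m(j)\le2\theta$$

*for all but at most $26b$ indices.*

**Proof.** Write $\bar\mu(j)=\mu_m(j)-m(s_j)+m(s_0)$. Call a triple $i<j<k$ defective if $\bar\mu(j)$ exceeds the linear interpolation of $\bar\mu(i)$ and $\bar\mu(k)$ by more than $2\theta$. With probability at least $1/8$, the middle estimate is at least its median and the outer two are at most theirs. For a defective triple, this is incompatible with the event in (5). By (6), a maximal family of disjoint defective triples has at most $8b$ members. Similarly, at most $2b$ indices have $|\bar\mu(j)-m(s_0)|>\varepsilon$.

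Delete these indices and those in the maximal family. At most $26b$ are deleted, so the convex hull of the rest contains $[-N,N]$. Let $M_m$ be the greatest convex minorant of the remaining points $(j,\bar\mu(j))$. Each of its values is a retained value or an interpolation of two retained values. Since no defective triple remains, both conclusions follow. ■

In particular, suppose that Lemma A3 applies to $m$ and $m'$ and that they have the same slope along the line. If (7) fails for at most $Z$ indices, then

$$M_{m'}(j)\le\tfrac12\{M_m(j-1)+M_m(j+1)\}+4\theta,\qquad|j|<N,\tag{8}$$

fails for at most $Z+78b$ indices.

Fix $\eta\in(0,1/3)$ with $\eta N\ge1$, and define

$$\gamma=\frac{2\varepsilon}{(1-3\eta)^2N^2},\qquad\Psi_m(y)=\max_{|j|\le N}\{M_m(j)-\gamma(j-y)^2\},\qquad|y|\le\eta N.$$

Let $\overline\Psi_m$ be the average of $\Psi_m$ over $[-\eta N,\eta N]$. Lemma A3 gives

$$m(s_0)-\varepsilon-\gamma\le\overline\Psi_m\le m(s_0)+\varepsilon.\tag{9}$$

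**Lemma A4** *Suppose that (8) fails for at most $B$ indices.*

*(i) We have $\Psi_{m'}(y)-\Psi_m(y)\le4\theta+\gamma$ outside a set of $y$ of measure at most $B$.*

*(ii) If $B+2\le2\eta N$, then $\Psi_{m'}(y)-\Psi_m(y)\le4\theta+\gamma(B+1)^2$ for all $|y|\le\eta N$.*

**Proof.** Let $j$ attain the maximum defining $\Psi_{m'}(y)$. Comparison with the integer nearest to $y$ gives $\gamma(j-y)^2\le2\varepsilon+\gamma/4$. Thus $|j|\le(1-2\eta)N+1/2<N$.

For every $i$ we have $M_m(i)\le\Psi_m(y)+\gamma(i-y)^2$. Hence, whenever (8) holds at $i$,

$$M_{m'}(i)\le\Psi_m(y)+\gamma(i-y)^2+\gamma+4\theta.\tag{10}$$

This proves the inequality in (i) if (8) holds at $j$. Comparing $j$ with its two neighbors and using convexity gives

$$\gamma\{2(j-y)-1\}\le M_{m'}(j)-M_{m'}(j-1)\le M_{m'}(j+1)-M_{m'}(j)\le\gamma\{2(j-y)+1\}.$$

A given $j$ can therefore be a maximizer only for $y$ in an interval of length one. This proves (i).

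For (ii), suppose that (8) fails at $j$. There are indices $i<j<k$ in $(-N,N)$ at which it holds, with $k-i\le B+1$. Interpolate (10) between them and use convexity. The resulting bound is (10) at $j$ with the extra term $\gamma(j-i)(k-j)\le\gamma(B+1)^2/4$. Since $B\ge1$, this proves (ii). ■

### Proof of Theorem 1

Define

$$w_1=(\zeta/r^5)^{1/(d+3)},\qquad w_2=(\zeta/r)^{1/(2\beta+d-1)},\qquad w=\min\{r,\max(w_1,w_2)\}.$$

Substitution in (3) shows that

$$\Lambda^2=\frac{\zeta}{r^5w^{d-1}},\qquad w\le w_1\iff w^2\le\Lambda,\qquad w\le w_2\iff w^\beta\le\Lambda r^2.\tag{11}$$

The equivalences also hold with the inequalities reversed.

Suppose that the conclusion fails for a small $c$, to be chosen last. For large $n$, the estimator then works at every $m\in\mathcal F$, with $\varepsilon=c\overline\Lambda$, $\theta=c\overline\Lambda r^2$ and $b=\lceil2n^c\rceil$.

Write $x=(x_1,z)$ with $z\in\mathbb R^{d-1}$. Take $s_j=(4rj,0)$ and $N_0=\lfloor a/(4r)\rfloor$. For small constants $c_1,c_2>0$, set $\Delta=c_2\overline\Lambda r^2$, $T=\lfloor c_1/\Delta\rfloor$, and

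$$m_t(x)=c_1|z|^2(4+x_1^2)+t\Delta,\qquad t=0,\dots,T.$$

For $d=1$ these functions are constant. Choose $c_1$ so that $\|m_t\|_\beta\le L/2$. The Hessian form of $m_t$ in the direction $(e,v)$ is

$$c_1\{2|z|^2e^2+8x_1e\,z\cdot v+2(4+x_1^2)|v|^2\}\ge c_1(|z|^2e^2+|v|^2),\tag{12}$$

because $|x_1|\le1/2$. Thus $m_t\in\mathcal F$.

We apply Lemma A2 to $(m,m')=(m_t,m_{t+1})$. If $d=1$ or $w=r$, take $m^{(i)}=m_t$.

Otherwise $w=\max(w_1,w_2)<r$, and (11) gives $\Delta\le c_2\min(w^2r^2,w^\beta)$. Choose smooth functions $\chi$ and $\xi$ with values in $[0,1]$. Let $\chi$ equal one on $[-1,1]$ and vanish outside $(-2,2)$. Let $\xi(z)$ vanish for $|z|\le1$ and equal one for $|z|\ge2$. Put

$$m^{(i)}(x)=m_t(x)+\Delta\,\xi(z/w)\sum_{j\equiv i\ (\mathrm{mod}\ 3)}\chi\left(\frac{x_1-4rj}r\right).$$

The added term has Hölder norm at most $C\Delta w^{-\beta}\le Cc_2$. Its Hessian vanishes for $|z|<w$. Elsewhere its Hessian form has absolute value at most

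$$C\Delta(e^2/r^2+|v|^2/w^2)\le Cc_2(|z|^2e^2+|v|^2).$$

By (12), $m^{(i)}\in\mathcal F$ when $c_2$ is small.

In both cases, for $j\equiv i$, the function $m^{(i)}$ equals $m_t$ on the two neighboring windows. On $W(s_j)$ it differs from $m_{t+1}$ by at most $\Delta$, and only on a set of volume at most $Crw^{d-1}$. By (11), Lemma A2 applies with $D^2=Cc_2^2\log n$.

Choose $c_2$ so that $\exp(D^2/2+3D)\le n^{c_0/8}$ for large $n$, and require $c\le c_0/8$. Then (8) fails for at most $B=Cn^{c_0/4}$ indices. Since $N\asymp1/r\ge n^{c_0}$, we have $B^3=o(N)$. The two parts of Lemma A4, with $\eta=1/6$, give

$$\overline\Psi_{m_{t+1}}-\overline\Psi_{m_t}\le4\theta+\gamma+\frac{3B}N\gamma(B+1)^2\le4\theta+2\gamma.$$

Sum over $t$ and use (9). Since $\gamma\le C\varepsilon r^2$ and $1/T\le Cr^2$,

$$c_2\overline\Lambda r^2=\Delta\le4\theta+2\gamma+\frac{2\varepsilon+\gamma}T\le Cc\overline\Lambda r^2,$$

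where $C$ does not depend on $c$. This is impossible for small $c$. ■

### Proof of Theorem 2 and Corollary 1

*Lower bound.* Add to $c_1|x|^2$ any one of $M\asymp h^{-d}$ smooth bumps with disjoint supports in $Q$, width $h$ and height $c_2h^\beta$. Since $\beta\ge2$, these functions belong to $\mathcal F$ for suitable small $c_1,c_2$. Their mutual distances are $c_2h^\beta$, and their Kullback–Leibler divergences are at most $Cc_2^2\log n$. By Fano's inequality, the average probability of identifying the bump is at most $(Cc_2^2\log n+\log2)/\log M$. This is below $1-\alpha$ for small $c_2$ and large $n$, so $\varepsilon_n(r)\ge c_2h^\beta/2$.

Substituting $\zeta=h^{2\beta+d}$ shows that each $\Lambda_i/h^\beta$ is a positive power of $h^{e_i}/r$, where

$$e_0=\frac d{d+4},\qquad e_1=\frac15-\frac{(\beta-2)(d-1)}{10},\qquad e_2=\frac\beta{5\beta+2d-2}.\tag{13}$$

Here $e_1,e_2\le1/5\le e_0$. If $\Lambda>h^\beta$, it follows that $r<h^{e_2}$. Theorem 1 then gives $\varepsilon_n(r)\ge c\overline\Lambda$, which completes the lower bound.

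*Upper bound.* If $\Lambda>1$, use $\widehat m=0$. Suppose that $\Lambda\le1$. Then $r^d\ge\zeta$, $rw^{d-1}\ge\zeta$ and $w\ge1/n$.

Choose two smooth kernels supported in the ball of radius $1/2-a$. The first, $K^+$, is a symmetric density. The second, $K^\circ$, has integral one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. For a kernel $K$ and a bandwidth $\delta\le1$, write $K_\delta=\delta^{-d}K(\cdot/\delta)$. The corresponding pilot is $n^{-1}\sum_iK_\delta(x-X_i)Y_i$, and its mean on $Q$ is $K_\delta*m$.

Let $\widetilde m_1$ use $K^\circ$ with bandwidth $\min(h,r)$. Let $\widetilde m_2$ use bandwidth $w$, with the following choice of kernel.

- If $w\le w_1$, use $K^+$ and put $g=K_w^+*m$. Then $g$ is convex, $E\widetilde m_2=g$, and $\|g-m\|\le Cw^2\le C\Lambda$.
- Otherwise $w\le w_2$. Use $K^\circ$ and put $g=m$. Then $\|E\widetilde m_2-g\|\le Cw^\beta\le C\Lambda r^2$.

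Suppose that a weight function $k$ satisfies $|k|\le C/V$ and $\int|k|\le C$, where $\zeta\le V\le1$. Then $E|k(X)Y|^p\le p!\,C^pV^{1-p}$ for integers $p\ge2$. Bernstein's inequality bounds the deviation of $n^{-1}\sum_ik(X_i)Y_i$ from its mean by $C'(\zeta/V)^{1/2}$. The exceptional probability is smaller than any prescribed power of $1/n$ if $C'$ is large.

For a value of $\widetilde m_1$, take $V=\min(h,r)^d$. For an average of $\widetilde m_2$ over a segment of length $\rho=r/4$, take $V=rw^{d-1}$. The weights are Lipschitz in the point, or in the endpoints, with constant $O(n^{d+1})$. Also $n^{-1}\sum_i|Y_i|\le C$ with probability tending to one. A net of mesh $n^{-d-2}$ therefore makes these bounds uniform.

Hence, for a constant $C_0$ and with probability tending to one uniformly in $m$ and $r$,

$$\|\widetilde m_1-g\|\le t_1:=C_0(h^\beta+\Lambda),\qquad\sup_I|\operatorname{av}_I(\widetilde m_2-g)|\le t_2:=C_0\Lambda r^2.\tag{14}$$

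Take $\lambda=400C_0\Lambda$, so that $2t_2<\lambda\rho^2/12$. Let $\mathcal A$ contain all affine functions, and put

$$G=g+\tfrac\lambda2|x|^2,\qquad u=\widetilde m_1+\tfrac\lambda2|x|^2+t_1,\qquad v=\widetilde m_2+\tfrac\lambda2|x|^2+t_2.$$

On (14), Lemma 1 shows that (1) is convex and has error at most $C(h^\beta+\Lambda)$. It uses the pilots within distance $r/2$ of $x$, and these use observations within a further distance $r/2$. It is therefore $r$-local.

Corollary 1 follows from Theorem 2, (3) and (13). ■

### Proof of Theorem 3

The hypotheses imply that $\log(1/r)\asymp\log n$, $\kappa_n\asymp\Lambda\to0$ and $h^\beta=o(\kappa_n)$.

**Lower bound.** Suppose that (2) holds over the polynomials of degree at most two in $\mathcal F$, with $\varepsilon\le\kappa_n$. For large $n$, the estimator works at each of them with $\theta=0$ and $b=\lceil\log n\rceil$.

*Step 1: a bump that is locally close to convex quadratics.* Fix $\eta\in(0,1/3)$. Choose a smooth function $\psi$ with compact support in $(-1,1)$, constant near zero, such that $\psi''\ge-1$ and $\psi(0)\ge(1-\eta)/2$. For example, mollify $\frac12\{(1-2\delta)^2-(|x|-\delta)_+^2\}_+$ at scale $\delta/2$, with $\delta$ small.

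Let $A$ be a large fixed integer. Set

$$H=Ar,\qquad s_j=jH,\qquad N_0=\lfloor a/H\rfloor,\qquad k=(1-\eta)\kappa_n,$$

$$\varphi_j(x)=kH^2\psi\left(\frac{x-s_j}H\right),\qquad\Delta=kH^2\psi(0).$$

For large $A$, the function $\varphi_j$ equals $\Delta$ on $W(s_j)$ and zero on $W(s_{j\pm1})$.

For an affine function $\ell(x)=\ell_0+\ell_1x$, let $Z(\ell)$ count the indices at which (7) fails for $(m,m')=(\ell,\ell+\Delta)$. At such an index, with probability at least $1/8$ under $\mathbb P_{\ell+\varphi_j}$,

$$\widehat m(s_j)>\tfrac12\{\widehat m(s_{j-1})+\widehat m(s_{j+1})\}.$$

Put $y_{j,i}=s_j+ir/A$ for $|i|\le A^2$. The preceding event implies at least one of the events

$$V_{j,i}=\{\widehat m(y_{j,i-1})+\widehat m(y_{j,i+1})<2\widehat m(y_{j,i})\},\qquad|i|<A^2.$$

Thus $\mathbb P_{\ell+\varphi_j}(V_{j,i})\ge1/(16A^2)$ for some $i$.

The event $V_{j,i}$ depends only on the interval $W_{j,i}$ of radius $r'=(1+1/A)r$ about $y_{j,i}$. Write $\psi_i=\psi''(i/A^2)$, with positive and negative parts $\psi_i^+$ and $\psi_i^-\le1$. Let $q_{j,i}$ be the second-order Taylor polynomial of $\varphi_j$ at $y_{j,i}$, plus

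$$\tfrac12k\psi_i^-\{(x-y_{j,i})^2-r'^2/3\}.$$

Then $q_{j,i}$ equals $k\psi_i^+x^2/2$ plus an affine function with coefficients $O(k)$.

The Taylor remainder on $W_{j,i}$ is at most $Ckr^2/A$, with $C$ depending only on $\psi$. Also $\int_{-r'}^{r'}\frac14(x^2-r'^2/3)^2dx=2r'^5/45$. Hence, for large $A$,

$$\frac n{\sigma^2}\int_{W_{j,i}}(q_{j,i}-\varphi_j)^2\le\{1+O(1/A)\}\frac{2nk^2r^5}{45\sigma^2}\le2(1-\eta)\log(1/r).$$

Lemma A1 now shows, for large $n$, that every index counted by $Z(\ell)$ has some $i$ with $\mathbb P_{\ell+q_{j,i}}(V_{j,i})\ge r^{1-\eta/2}$. Therefore

$$Z(\ell)\le r^{\eta/2-1}\sum\nolimits_i\sum\nolimits_j\mathbb P_{\ell+q_{j,i}}(V_{j,i}).\tag{15}$$

*Step 2: averaging over affine functions.* In this step and the next, constants may depend on $\eta$ and $A$. Integrate (15) over $|\ell_0|,|\ell_1|\le c_1$, where $c_1$ is small and fixed. In each term, translate $\ell$ by the affine part of $q_{j,i}$. Since $k\to0$, the translated region lies within $|\ell_0|,|\ell_1|\le2c_1$. On that region, $\ell+k\psi_i^+x^2/2$ belongs to $\mathcal F$.

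For fixed $i$, the events $V_{j,i}$ are independent and each excludes convexity. By (6), $\sum_j\mathbb P_{\ell+k\psi_i^+x^2/2}(V_{j,i})\le b$. The integral of $Z$ is thus at most $Cbr^{\eta/2-1}$.

Put $T=\lfloor c_1/\Delta\rfloor$. By Fubini's theorem, there are $\ell_0\in[0,\Delta)$ and $|\ell_1|\le c_1$ such that the functions $m_t=\ell+t\Delta$ satisfy

$$\frac1T\sum_{t=0}^{T-1}Z(m_t)\le Cbr^{\eta/2-1}.\tag{16}$$

*Step 3: controlling the exceptional indices.* Divide the passage from $m_t$ to $m_{t+1}$ into $b$ equal vertical shifts. Since $nr\Delta^2=O(\log n)$, Lemma A2 applies to each shift with $m^{(i)}=m$ and $D=1$. Each shift therefore has $O(b)$ exceptions to (8). Summing Lemma A4(ii) over the shifts gives

$$\Psi_{m_{t+1}}(y)-\Psi_{m_t}(y)\le Cb^3\gamma\qquad\text{for all }|y|\le\eta N.$$

By Lemma A4(i), the same difference is at most $\gamma$ outside a set of measure $Z(m_t)+78b$. Since $N=(1+o(1))a/H$, (16) yields

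$$\frac{\overline\Psi_{m_T}-\overline\Psi_{m_0}}T\le\gamma\{1+O(b^4r^{\eta/2})\}=\gamma(1+o(1)).$$

By (9), the left side is at least $\Delta-(2\varepsilon+\gamma)/T=\Delta(1-o(1))$. Substituting the definitions of $\Delta$ and $\gamma$ gives

$$\varepsilon\ge(1-o(1))(1-\eta)^2(1-3\eta)^2\,\frac{a^2\kappa_n}4.$$

Let $\eta$ decrease to zero.

**Upper bound.** Fix $\eta\in(0,1/8)$. Constants denoted by $C$ are now independent of $\eta$. All probability statements are uniform in $m\in\mathcal F$.

*Step 1: the kernel estimator.* Divide $\Omega$ into $\lfloor n^{2/3}\rfloor$ bins of equal length $\delta$. Let $\overline Y(x)$ be the mean response in the bin containing $x$, or zero if the bin is empty. With probability tending to one, all bin counts are $(1+o(1))n\delta$. Conditional on such a design, $\overline Y=m+e+\xi$, where $|e|\le L\delta$ and $\xi$ takes independent centered Gaussian values on the bins. By the Cauchy–Schwarz inequality,

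$$\operatorname{Var}\int\phi\,\xi\le(1+o(1))\frac{\sigma^2}n\int\phi^2\tag{17}$$

for every square integrable $\phi$. A union bound over pairs of bin endpoints then gives, with probability tending to one,

$$\left|\int_I(\overline Y-m)\right|\le C\sqrt{\zeta\eta r}\quad\text{for all intervals }I\subset\Omega\text{ of length at most }2\eta r.\tag{18}$$

Let $\rho=(1-4\eta)r$ and

$$K(x)=\frac{15}{16\rho}\left(1-\frac{x^2}{\rho^2}\right)_+^2,\qquad\text{so that}\qquad\int(K'')^2=\frac{45}{2\rho^5}.$$

Normalize $K''*\xi$ by the standard deviation bound in (17). The resulting process has variance at most one, and its increments have variance at most $C|x-x'|/r$. By Dudley's bound, its expected supremum on an interval of length $r$ is bounded. Gaussian concentration and a union bound over $O(1/r)$ intervals bound its absolute value on $Q$ by $\sqrt{2\log(1/r)}+C$, with probability tending to one. Since $\|K''*e\|\le C\delta/r^2=o(\kappa_n)$, we obtain

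$$\|(K*\overline Y)''-K*m''\|\le(1+C\eta)\kappa_n.\tag{19}$$

Integration by parts in (18) also gives $\|K*(\overline Y-m)\|=O(\sqrt{\zeta/r})=o(\kappa_n)$.

If $r^2=o(\kappa_n)$, the bias $K*m-m$ is negligible, and these bounds establish the claim about the estimator in Remark 4. For wider windows we must remove the bias while preserving convexity.

*Step 2: the bias correction.* Put $J(x)=\int(y-|x|)_+K(y)\,dy$. This function is supported on $[-\rho,\rho]$, with $0\le J\le\rho$ and $|J'|\le1/2$. Its distributional second derivative is $K$ minus a unit mass at zero. Hence $K*m-m=J*m''$.

Take a smooth nonnegative partition of unity $\chi_j(x)=\chi(x/(\eta r)-j)$, supported on the cells $I_j=[(j-1)\eta r,(j+1)\eta r]$. We use only the cells meeting $[-a-\rho,a+\rho]$, which lie inside $\Omega$ for large $n$.

As in the proof of Theorem 2, the pilot with kernel $K^\circ$ and bandwidth $\min(h,\eta r)$ has uniform error at most $t$ on these cells, with probability tending to one. Here $t=O(h^\beta+\sqrt{\zeta/r})=o(\kappa_n)$ is nonrandom.

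Fix a countable subset of $\mathcal F$ that is dense in the supremum norm. Let $g_j$ be its first element with the following two properties, and set $g_j=0$ if there is none:

- it is within $2t$ of the pilot on $I_j$;
- its integral over every subinterval of $I_j$ differs from that of $\overline Y$ by at most twice the bound in (18).

On the preceding events, every element sufficiently close to $m$ qualifies. Hence

$$\sup_{I_j}|g_j-m|\le3t,\qquad\sup_{I\subset I_j}\left|\int_I(g_j-m)\right|\le C\sqrt{\zeta\eta r}.\tag{20}$$

For large constants $C_1$ and $C_2$, set $U=C_1\kappa_nr\eta^{-3/2}$ and $\lambda=(1+C_2\sqrt\eta)\kappa_n$. Define

$$f_j=\left(1-\frac U{\int\chi_jg_j''}\right)_+\chi_jg_j'',\qquad\widehat m=K*\overline Y-\sum\nolimits_jJ*f_j+\lambda\left(\frac{x^2}2-\frac{a^2}4\right),$$

with $f_j=0$ if the denominator vanishes. The value $\widehat m(x)$ uses data within distance $\rho+3\eta r+\delta\le r$ of $x$, so the estimator is $r$-local.

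*Step 3: convexity.* Fix $x\in Q$. Let $F_j(y)=\chi_j(y)K(x-y)$ and $k_j=\min_{y\in I_j}K(x-y)$, and put $\bar k_j=k_j+\eta^2/r$. The function $\sqrt{rK}$ is Lipschitz with constant $C/r$. It follows that, for $y\in I_j$,

$$K(x-y)\le C\bar k_j,\qquad|K'(x-y)|\le C\bar k_j/(\eta r).$$

The supremum and the total variation of $K''$ are at most $Cr^{-3}\le C\bar k_j/(\eta r)^2$. By the product rule, $F_j''$ has total variation at most $C\bar k_j/(\eta r)^2$. Integration by parts and (20) give, for large $C_1$,

$$\left|\int F_j(g_j''-m'')\right|=\left|\int F_j''(g_j-m)\right|\le\frac{C\bar k_j\sqrt{\zeta\eta r}}{(\eta r)^2}\le\frac{U\bar k_j}2.$$

If $f_j\ne0$, it is obtained by removing mass $U$ from $\chi_jg_j''$. Therefore

$$K*f_j(x)\le\int F_jg_j''-Uk_j\le\int F_jm''+\frac U2\left(\frac{\eta^2}r-k_j\right).$$

If $f_j=0$, or if $I_j$ misses $[x-\rho,x+\rho]$, then $K*f_j(x)=0\le\int F_jm''$. Among the other cells, $k_j<\eta^2/r$ holds only for a bounded number, all within $C\eta r$ of $x\pm\rho$. Summing over $j$ gives

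$$\sum\nolimits_jK*f_j(x)\le K*m''(x)+CC_1\sqrt\eta\,\kappa_n.$$

Combine this with (19) and $f_j\ge0$. For large $C_2$,

$$\widehat m''=(K*\overline Y)''-\sum\nolimits_jK*f_j+\sum\nolimits_jf_j+\lambda>0\quad\text{on }Q.$$

*Step 4: accuracy.* We have

$$\widehat m-m=K*(\overline Y-m)+\sum\nolimits_jJ*(\chi_jm''-f_j)+\lambda\left(\frac{x^2}2-\frac{a^2}4\right).$$

At each $x$, only $O(1/\eta)$ cells contribute. The second derivative of $\chi_jJ(x-\cdot)$ is a measure of total variation at most $C/\eta$. By (20), each cell contributes at most $Ct/\eta+\rho U=o(\kappa_n)$. Hence $\|\widehat m-m\|\le\lambda a^2/4+o(\kappa_n)$. Letting $\eta$ decrease to zero completes the proof. ■

### Proof of Theorem 4

For small $s>0$, the affine price $\ell_*(X)=S-sX$ satisfies the level and slope bounds in (4) strictly, and $\|\ell_*\|_\beta<L$. Adding a convex function of sufficiently small Hölder norm to $\ell_*$ therefore gives a member of $\mathcal F_0$. Adding $\ell_*(X_i)$ to each response and subtracting $\ell_*$ from the estimate preserves locality and convexity. The lower bounds of Theorems 1–3, applied with a smaller $L$, prove all the asserted lower bounds.

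For the upper bound, fix a Black–Scholes price function $m_*$ with positive volatility. It satisfies (4), and $m_*''\ge c_*>0$ on $\Omega$. Retain the notation of the proof of Theorem 2, and put $\pi=\lambda/c_*$. If $\Lambda>1$ or $\pi\ge1$, use $\widehat m=m_*$, whose error is at most $S$. Otherwise put

$$G=(1-\pi)g+\pi m_*,\qquad u=(1-\pi)\widetilde m_1+\pi m_*+t_1,\qquad v=(1-\pi)\widetilde m_2+\pi m_*+t_2.$$

The function $g$ satisfies (4) on $Q$, because it equals either $m$ or its convolution with a symmetric density. Hence $G$ satisfies (4), and $G''\ge\lambda$.

Let $\mathcal A$ consist of the affine functions that are at most $S$ on $Q$ and whose slope in the strike lies in $[-R,0]$. This family contains the tangents of $G$. On (14), Lemma 1 shows that (1) is the supremum of a subfamily of $\mathcal A$ and that $G\le\widehat m\le u$. The first property gives convexity, the slope bounds and the upper price bound. The inequality $\widehat m\ge G$ gives the lower price bound. Finally, $\|\widehat m-m\|\le C(h^\beta+\Lambda)$. ■
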